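# How large should the complementarity penalty be? The exact convergence region of a three-term projection method in compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Writing a signal as $u-v$ with $u,v\ge0$ turns $\ell_1$-regularized least squares into a quadratic program. Ibrahim, Kumam, Abubakar and Abubakar add to this program a penalty $a\langle u,v\rangle$ with $a$ large, and then omit it from their computations. We determine its effect on gradient projection along a three-term direction with constant coefficients $t>0$, $0\le\beta<1$, $\eta\ge0$. Suppose that the sensing matrix $T$ has a null vector with no zero entry. Apart from one explicit degenerate boundary case, the method converges from every pair of starting points if and only if
$$(t+2\eta)\|T\|^2\le 1+\beta+\min\{at,\,1+\beta\}.$$
The convergence is then R-linear, although for $a>0$ the program is nonconvex and its optimality equation is not monotone. For a nondegenerate solution whose support satisfies a spectral condition, we also find the best asymptotic rate in this region. It improves with $a$ until $a=\|T\|^2/2$ and is constant afterwards.

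*Key words and phrases.* Compressed sensing, complementarity penalty, gradient projection, three-term method, global convergence.

## 1. Introduction

In compressed sensing, a sparse signal $z\in\mathbb R^n$ is to be found from noisy measurements $b\approx Tz$, where $T\in\mathbb R^{m\times n}$ is nonzero and usually $m\ll n$. A standard estimate is a solution of
$$\min_z\ f(z)+\tau\|z\|_1,\qquad f(z):=\tfrac12\|Tz-b\|^2,\quad \tau>0. \tag{1.1}$$

Figueiredo et al. [5] substitute $z=u-v$, with $x=(u,v)\in\Omega:=\mathbb R^{2n}_+$, and solve the resulting quadratic program by gradient projection. Ibrahim et al. [10, (1.4)] state the program with an extra term that penalizes overlap between $u$ and $v$:
$$\min_{x\in\Omega}\ q_a(x):=f(u-v)+\tau\langle e,u+v\rangle+a\langle u,v\rangle . \tag{1.2}$$
Here $e=(1,\dots,1)$ and $a\ge0$. With $B=T^TT$, the Hessian of $q_a$ is
$$G_a=G+a\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad G=\begin{bmatrix}B&-B\\-B&B\end{bmatrix},$$
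and the stationary points of (1.2) are the solutions of
$$F_a(x):=\min\{x,\nabla q_a(x)\}=0. \tag{1.3}$$

In [10] the coefficient $a$ is required to be sufficiently large. The next formula there contains $G$ in place of $G_a$, however. The authors go on to solve $F_0(x)=0$, the equation of Xiao et al. [20], by a three-term hyperplane projection method. This leaves a natural question: *what does the penalty do if it is kept, and how large is large enough?* We know of no earlier study of it.

General results give only partial information. Put $L=\|T\|^2$. For gradient projection with step $t$ and heavy-ball momentum $\beta$ [17], the theorem of Ochs et al. [16] guarantees convergence on (1.2) when
$$t<\frac{2(1-\beta)}{\|G_a\|}=\frac{2(1-\beta)}{\max\{a,\,2L-a\}}. \tag{1.4}$$
This range shrinks to nothing as $a\to\infty$ or $\beta\to1$. Sufficient conditions for related inertial schemes are given in [11, 13] for convex problems and in [19] for nonconvex ones. Stability at the solution is not enough in general, since the heavy-ball method can cycle on smooth strongly convex functions [6, 9, 12].

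In this paper we find the exact convergence region for three-term directions with constant coefficients (Theorem 3.5). In the heavy-ball case it replaces (1.4) by
$$t\le\frac{2(1+\beta)}{L_a},\qquad L_a:=\max\{L,\,2(L-a)\}. \tag{1.5}$$
Up to one degenerate boundary case, (1.5) is sufficient for every $T$. It is necessary, for every $b$ and $\tau$, whenever $T$ has a null vector with no zero entry. The penalty therefore enlarges the admissible step until $a=L/2$, where the step has doubled, and a larger penalty never reduces it. Even for $a=0$, the bound (1.5) exceeds (1.4) by the factor $(1+\beta)/(1-\beta)$.

The proof uses an energy of two consecutive iterates. This device comes from the theory of symmetric networks, where it shows that periods are at most two [7, 15]. It also underlies the observation of Golub and Varga [8] that a second-order linear iteration is over-relaxation on a doubled system. Our rate argument follows Luo and Tseng [14]. The main new step is Lemma 3.4, which measures exactly how the penalty obstructs cycles of period two.

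Section 2 describes the penalized equation and the algorithm. Section 3 determines the convergence region, and Section 4 finds the best parameters for sparse signals. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $P_\Omega(x)=x_+$ is the componentwise positive part. We write $z^\sharp:=(z_+,(-z)_+)$. For points $x=(u,v)$, $x'=(u',v')$ and $x^k=(u^k,v^k)$, the signals are always denoted by $z=u-v$, $z'=u'-v'$ and $z^k=u^k-v^k$.

## 2. Preliminaries and Algorithm

It is known that the minimizers of $q_0$ satisfy $\langle u,v\rangle=0$ without any penalty [5]. We first check that the penalty creates no new stationary points. It does remove the monotonicity on which the analysis in [10] rests, however small $\|T\|$ may be.

**Proposition 2.1.** (i) *For every $a\ge0$, the zeros of $F_a$ are the points $z^\sharp$ with $z$ a solution of (1.1).*

(ii) *If $a>0$ and $T$ is not injective, then $F_a$ is not monotone on $\Omega$.*

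*Proof.* With $g=\nabla f(z)$ we have $\nabla q_a(x)=(g+\tau e+av,\ -g+\tau e+au)$.

(i) Let $F_a(x)=0$, so that $x\in\Omega$. The two gradient components with index $i$ have sum $2\tau+a(u_i+v_i)>0$. Hence $u_i$ and $v_i$ are not both positive, that is, $x=z^\sharp$. For such a point, (1.3) says that $g_i=-\tau\operatorname{sign}z_i$ if $z_i\neq0$, and $|g_i|\le\tau$ otherwise. These are the optimality conditions of (1.1).

(ii) Take $0\ne p\in\ker T$ and $0<\varepsilon<a/(1+a)$, and put
$$x=(Rp)^\sharp,\qquad x'=((R-1)p)^\sharp+\varepsilon(|p|,|p|).$$
At both points $g=\nabla f(0)$. If $p_i>0$ and $R$ is large, then at both points the components of $F_a$ with index $i$ are given by $g_i+\tau+av_i$ and $v_i$. The case $p_i<0$ is symmetric, and $x$, $x'$ agree where $p_i=0$. Therefore
$$\langle F_a(x')-F_a(x),x'-x\rangle=\big(a\varepsilon(\varepsilon-1)+\varepsilon^2\big)\|p\|^2<0. \qquad\square$$

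We need two standard facts about quadratic programs.

**Lemma 2.2.** *Let $Q$ be a quadratic function on $\mathbb R^N$, not necessarily convex. For $\pi\in\mathbb R^N$ let*
$$\mathcal K(\pi)=\{X\ge0:\ \nabla Q(X)+\pi\ge0,\ \langle\nabla Q(X)+\pi,X\rangle=0\},$$
*and assume that $\mathcal K(0)\neq\emptyset$.*

(i) *$Q$ takes finitely many values on $\mathcal K(0)$.*

(ii) *There are $C,\varepsilon>0$ such that $\operatorname{dist}(X,\mathcal K(0))\le C\|\pi\|$ whenever $\|\pi\|\le\varepsilon$ and $X\in\mathcal K(\pi)$.*

*Proof.* If $X,Y\in\mathcal K(0)$ have the same support, then
$$Q(Y)-Q(X)=\tfrac12\langle\nabla Q(X)+\nabla Q(Y),Y-X\rangle=0.$$
This gives (i). Part (ii) is Robinson's theorem on polyhedral multifunctions [18]. □

The three-term directions of [1, 10] combine the current gradient or residual, the previous step, and a difference of gradients or residuals. We use the same three ingredients with constant coefficients. The difference is taken in the data term $f$ only.

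**Algorithm 2.3.**

**Initialization.** *Choose $a\ge0$, $t>0$, $\beta\in[0,1)$, $\eta\ge0$ and $x^{-1},x^0\in\Omega$. Set $k=0$.*

**Step 1.** *With $s^{k-1}=x^k-x^{k-1}$ and $y^{k-1}=Gs^{k-1}$, compute*
$$d^k=-t\nabla q_a(x^k)+\beta s^{k-1}-\eta y^{k-1}. \tag{2.6}$$

**Step 2.** *Put $x^{k+1}=P_\Omega[x^k+d^k]$.*

**Step 3.** *Increase $k$ by one and return to Step 1.*

Each iteration needs one product with $T$ and one with $T^T$. For $\beta=\eta=0$ there are three familiar special cases:

- $t=1$ gives the derivative-free iteration $x^{k+1}=x^k-F_a(x^k)$.
- $a=0$ gives fixed-step gradient projection on the program of [5].
- $a=1/t$ gives $x^{k+1}=\big((w-t\tau e)_+,(-w-t\tau e)_+\big)$ with $w=z^k-t\nabla f(z^k)$. This is iterative soft thresholding [2, 4].

## 3. Convergence analysis

We abbreviate
$$\omega=1+\beta,\qquad\theta=at,\qquad\ell=(t+2\eta)L,$$
and consider the following conditions.

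**(C1)** $\ell\le\omega+\theta$ and $\ell\le2\omega$.

**(C2)** If $\ell=2\omega$, then no eigenvector of $B$ for the eigenvalue $L$ has its support inside the support of a solution of (1.1).

**(C3)** $T$ has a null vector with no zero entry.

Condition (C3) is used only for necessity. It holds if $m<n$ and every $m$ columns of $T$ are independent, so it holds almost surely for Gaussian sensing matrices.

On $\Omega\times\Omega$ define the symmetric quadratic function
$$E(x,x')=t\,q_a(x)+t\,q_a(x')+\tfrac12\big\langle x'-x,(\omega I-tG_a-\eta G)(x'-x)\big\rangle .$$
Its gradient in the second argument is
$$\nabla_2E(x,x')=t\nabla q_a(x)+(\omega I-\eta G)(x'-x). \tag{3.7}$$
Put $\bar z=(z+z')/2$. Since $f(z)+f(z')=2f(\bar z)+\frac14\|T(z'-z)\|^2$, we also have
$$\begin{aligned}E(x,x')={}&2tf(\bar z)+t\tau\big(\|x\|_1+\|x'\|_1\big)+\frac\omega2\|x'-x\|^2\\&+\theta\big(\langle u,v'\rangle+\langle u',v\rangle\big)-\frac{t+2\eta}4\|T(z'-z)\|^2 .\end{aligned}\tag{3.8}$$

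Comparing (2.6) with (3.7), we can write Algorithm 2.3 as
$$x^{k+1}=P_\Omega\big[x^{k-1}-\nabla_2E(x^k,x^{k-1})\big]. \tag{3.9}$$
For $\eta=0$ this is projected over-relaxation [3] applied to $E$.

We call a stationary point $(x,x')$ of $E$ on $\Omega\times\Omega$ a *cycle*. By (3.9), the cycles are exactly the pairs for which $x,x',x,x',\dots$ is a sequence generated by the algorithm. The pair $(x,x)$ is a cycle if and only if $F_a(x)=0$, so cycles exist. We set
$$E_k=E(x^{k-1},x^k),\qquad r^k=x^{k+1}-x^{k-1}.$$

**Lemma 3.1.** *For all parameters allowed in Algorithm 2.3 and all $k\ge0$,*
$$E_{k+1}\le E_k-\frac{1-\beta}2\|r^k\|^2 .$$

*Proof.* Since $x^{k-1}\in\Omega$, the projection (3.9) gives $\langle\nabla_2E(x^k,x^{k-1}),r^k\rangle\le-\|r^k\|^2$. The Hessian of $E(x^k,\cdot)$ is $\omega I-\eta G\preceq\omega I$. Hence
$$E(x^k,x^{k+1})\le E(x^k,x^{k-1})-\Big(1-\frac\omega2\Big)\|r^k\|^2,$$
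and $E(x^k,x^{k-1})=E_k$ by symmetry. □

**Lemma 3.2.** *Under (C1), every sequence generated by Algorithm 2.3 is bounded.*

*Proof.* Let $\theta_0=\min\{\theta,\omega\}$, $\Delta u=u'-u$ and $\Delta v=v'-v$. On $\Omega\times\Omega$, the number $\langle u,v'\rangle+\langle u',v\rangle$ is nonnegative and at least $-\langle\Delta u,\Delta v\rangle$. So the sum of the third and fourth terms of (3.8) is at least
$$\frac\omega2\|x'-x\|^2-\theta_0\langle\Delta u,\Delta v\rangle=\frac{\omega+\theta_0}4\|z'-z\|^2+\frac{\omega-\theta_0}4\|\Delta u+\Delta v\|^2 .$$
Condition (C1) says that $\ell\le\omega+\theta_0$, so this sum absorbs the last term of (3.8). By Lemma 3.1, $t\tau\|x^k\|_1\le E_k\le E_0$. □

**Lemma 3.3.** *Whether or not (C1) holds, if $\{x^k\}$ is bounded, then $(x^{2j-1},x^{2j})$ converges R-linearly to a cycle.*

*Proof.* By Lemma 3.1, $E_k$ decreases to a finite limit $E_\infty$, and $r^k\to0$. By (3.9), the vector
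$$\lambda^k:=r^k+\nabla_2E(x^k,x^{k-1})\quad\text{satisfies}\quad\lambda^k\ge0,\quad\langle\lambda^k,x^{k+1}\rangle=0. \tag{3.10}$$
For $k\ge2$ put
$$X^k=(x^{k-1},x^k),\qquad\Lambda^k=(\lambda^{k-2},\lambda^{k-1}),\qquad\delta_k^2=\|r^{k-2}\|^2+\|r^{k-1}\|^2 .$$
Then $\Lambda^k\ge0$ and $\langle\Lambda^k,X^k\rangle=0$. Below, $C$ denotes constants independent of $k$.

We have $\nabla E(X^k)=\big(\nabla_2E(x^k,x^{k-1}),\nabla_2E(x^{k-1},x^k)\big)$. The map $\nabla_2E$ is affine, $x^k-x^{k-2}=r^{k-1}$, and $x^{k-1}-x^{k-3}=r^{k-2}$. Hence
$$\|\Lambda^k-\nabla E(X^k)\|\le C\delta_k .$$

By Lemma 2.2(ii), for large $k$ there is a cycle $Y^k$ with $\|X^k-Y^k\|\le C\delta_k$. Boundedness gives $E(Y^k)\to E_\infty$. By Lemma 2.2(i), $E(Y^k)=E_\infty$ for large $k$. Expanding $E$ at $X^k$ and using $\langle\Lambda^k,X^k-Y^k\rangle\le0$, we obtain
$$E_k-E_\infty\le\langle\nabla E(X^k),X^k-Y^k\rangle+C\delta_k^2\le C\delta_k^2\le C(E_{k-2}-E_k).$$

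Thus $E_k-E_\infty\le\frac C{1+C}(E_{k-2}-E_\infty)$ for large $k$. By Lemma 3.1, $\|r^k\|$ tends to zero R-linearly, so the even and the odd iterates converge R-linearly. The limit pair is a cycle because the set of cycles is closed. □

It remains to exclude cycles with $x\ne x'$. The next proof shows where the two bounds in (C1) come from. An oscillating coordinate that uses both parts of the splitting needs curvature greater than $\omega+\theta$, and any other oscillating coordinate needs curvature at least $2\omega$.

**Lemma 3.4.** *Under (C1) and (C2), every cycle has $x=x'$.*

*Proof.* Let $(x,x')$ be a cycle. Put $h=t\nabla f(z)-\eta B(z'-z)$ and $h'=t\nabla f(z')-\eta B(z-z')$, so that
$$h'-h=(t+2\eta)B(z'-z),\qquad h+h'=2t\nabla f(\bar z). \tag{3.11}$$
By (3.7), stationarity means that for each $i$,
$$\omega(u_i'-u_i)+\theta v_i+h_i+t\tau\ge0,\quad\text{with equality if }u_i'>0, \tag{3.12}$$
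$$\omega(v_i'-v_i)+\theta u_i-h_i+t\tau\ge0,\quad\text{with equality if }v_i'>0, \tag{3.13}$$
$$\omega(u_i-u_i')+\theta v_i'+h_i'+t\tau\ge0,\quad\text{with equality if }u_i>0, \tag{3.14}$$
$$\omega(v_i-v_i')+\theta u_i'-h_i'+t\tau\ge0,\quad\text{with equality if }v_i>0. \tag{3.15}$$

If $u_i',v_i'>0$, then adding (3.12) and (3.13) gives
$$\omega(u_i'+v_i')+(\theta-\omega)(u_i+v_i)+2t\tau=0. \tag{3.16}$$
This is impossible when $\theta\ge\omega$. By symmetry,
$$\theta\ge\omega\quad\Longrightarrow\quad x=z^\sharp\ \text{ and }\ x'=(z')^\sharp. \tag{3.17}$$

Fix $i$ with $\Delta_i:=z_i'-z_i>0$. Then $u_i'>0$ or $v_i>0$, which leaves three cases.

*Case 1: $u_i'>0$ and $v_i>0$.* Both (3.12) and (3.15) are equalities. Since $u_i'+v_i\ge\Delta_i$,
$$h_i'-h_i=\omega\Delta_i+\theta(u_i'+v_i)+2t\tau>(\omega+\theta)\Delta_i .$$

*Case 2: $u_i'>0$ and $v_i=0$.* Subtracting the equality (3.12) from (3.14) gives
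$$h_i'-h_i\ge2\omega(u_i'-u_i)-\theta v_i'=2\omega\Delta_i+(2\omega-\theta)v_i'\ge2\omega\Delta_i .$$
The last step holds because either $\theta<\omega$, or $v_i'=0$ by (3.17).

*Case 3: $u_i'=0$ and $v_i>0$.* Subtracting the equality (3.15) from (3.13) gives, in the same way,
$$h_i'-h_i\ge2\omega\Delta_i+(2\omega-\theta)u_i\ge2\omega\Delta_i .$$

For an index with $\Delta_i<0$, exchange $x$ and $x'$. By (C1), every index therefore satisfies $(h_i'-h_i)\Delta_i\ge\ell\Delta_i^2$. With (3.11) and $\Delta=z'-z$, this yields
$$\ell\|\Delta\|^2\le\langle h'-h,\Delta\rangle=(t+2\eta)\langle B\Delta,\Delta\rangle\le\ell\|\Delta\|^2 . \tag{3.18}$$

Suppose that $\Delta\ne0$. Equality holds throughout (3.18). Hence $B\Delta=L\Delta$, Case 1 does not occur, and $\ell=2\omega$. Then $\theta\ge\omega$ by (C1), so (3.17) applies. We check that $\bar z$ solves (1.1).

- In Case 2 we have $v_i=v_i'=0$, so $\bar z_i>0$. Both (3.12) and (3.14) are equalities, and their sum gives $\nabla_if(\bar z)=-\tau$.
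- In Case 3 we get $\bar z_i<0$ and $\nabla_if(\bar z)=\tau$ in the same way.
- If $\Delta_i=0$, then $(u_i,v_i)=(u_i',v_i')$. Averaging (3.12) with (3.14), and (3.13) with (3.15), gives the optimality condition for $\bar z_i$.

So $\bar z$ is a solution whose support contains that of the eigenvector $\Delta$. This contradicts (C2).

Hence $z=z'$, that is, $u'-u=v'-v$. If $u_i'>u_i$, then $u_i',v_i'>0$ and $u_i'+v_i'>u_i+v_i$, which contradicts (3.16). The case $u_i'<u_i$ is symmetric. Therefore $x=x'$. □

We can now determine the convergence region.

**Theorem 3.5.** *Let $\{x^k\}$ be generated by Algorithm 2.3, with arbitrary $T\neq0$, $b$ and $\tau>0$.*

(i) *If (C1) and (C2) hold, then from every starting pair $x^k$ converges R-linearly to $(z^*)^\sharp$ for some solution $z^*$ of (1.1). Moreover, $\langle u^k,v^k\rangle=0$ for all large $k$.*

(ii) *Suppose that $\ell>\omega+\theta$, or that $\ell>2\omega$ and (C3) holds. Then there is a nonempty open set of starting pairs for which $\{x^k\}$ is unbounded and $\{z^k\}$ does not converge.*

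(iii) *If (C2) fails, then some starting pair gives a sequence $\{z^k\}$ of period exactly two.*

*In particular, under (C3) the algorithm converges from every starting pair if and only if (C1) and (C2) hold.*

*Proof.* (i) Lemmas 3.2–3.4 show that $x^k$ converges R-linearly to a zero $x^*$ of $F_a$, and Proposition 2.1 identifies this zero. The vectors $\lambda^k$ in (3.10) tend to $t\nabla q_a(x^*)$. For each $i$, at least one of the two components of this limit with index $i$ is positive. By (3.10), the corresponding component of $x^{k+1}$ vanishes for large $k$.

(ii) We first show that $E$ is unbounded below on $\Omega\times\Omega$. Let $\xi$ be a unit vector with $B\xi=L\xi$. If $\ell>\omega+\theta$, take $x=(R\xi)^\sharp$ and $x'=(-R\xi)^\sharp$. Then (3.8) gives
$$E(x,x')=(\omega+\theta-\ell)R^2+O(R)\qquad(R\to\infty).$$

If $\ell>2\omega$ and (C3) holds, choose $p\in\ker T$ with $|p_i|>|\xi_i|$ for all $i$. Take $x=(Rp-R\xi)^\sharp$ and $x'=(Rp+R\xi)^\sharp$. The two signals have the same signs, so the term with $\theta$ in (3.8) vanishes and $\|x'-x\|=2R$. Also $f(\bar z)=f(0)$. Hence
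$$E(x,x')=(2\omega-\ell)R^2+O(R).$$

By Lemma 2.2(i), in either case there is a nonempty open set of starting pairs for which $E_0$ is negative and smaller than the value of $E$ at every cycle. For these pairs, Lemmas 3.1 and 3.3 show that $\{x^k\}$ is unbounded. Moreover, (3.8) gives
$$\frac\ell4\|z^k-z^{k-1}\|^2\ge-E_k\ge-E_0>0$$
for all $k$, so $\{z^k\}$ does not converge.

(iii) Let $\ell=2\omega$, and let $\xi\ne0$ with $B\xi=L\xi$ be supported inside the support of a solution $z^*$. For small $\varepsilon>0$ put $x=(z^*-\varepsilon\xi)^\sharp$ and $x'=(z^*+\varepsilon\xi)^\sharp$. Then
$$h=t\nabla f(z^*)-2\omega\varepsilon\xi,\qquad h'=t\nabla f(z^*)+2\omega\varepsilon\xi .$$
If $z_i^*>0$, then (3.12) and (3.14) hold with equality, while (3.13) and (3.15) hold strictly. The case $z_i^*<0$ is symmetric. If $z_i^*=0$, then $\xi_i=0$, and all four conditions follow from $|\nabla_if(z^*)|\le\tau$. So $(x,x')$ is a cycle with $z\neq z'$. □

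**Remark 3.6.** The bound $\ell\le\omega+\theta$ is not the linear stability bound of the Hessian. Applied to the eigenvalue $2L-a$ of $G_a$, that test would give $\ell\le\omega+\theta/2$, which is half of the true gain. For $\eta=0$, condition (C1) is (1.5). For the Nesterov-type choice $\eta=\beta t$ with $at\ge1+\beta$, it reads $tL\le2(1+\beta)/(1+2\beta)$.

## 4. Recovery of sparse signals

We now find the fastest parameters among those that converge from every starting pair. Let $z^*\neq0$ solve (1.1), let $S$ be its support, and let $\mu\le M$ be the extreme eigenvalues of the submatrix $B_{SS}$. Assume that
$$|\nabla_if(z^*)|<\tau\ \ (i\notin S),\qquad\mu>0,\qquad\mu+M\le L. \tag{4.19}$$

The first two conditions are the usual nondegeneracy assumptions. They make $z^*$ the only solution, because all solutions have the same image under $T$, and hence the same gradient. The third holds, for example, when the matrix of columns indexed by $S$ has norm at most $\|T\|/\sqrt2$.

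With $x^*=(z^*)^\sharp$, define the asymptotic factor
$$\rho(t,\beta,\eta)=\sup_{x^{-1},x^0\in\Omega}\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$

**Theorem 4.1.** *Assume (C3) and (4.19), fix $a\ge0$, and let $L_a=\max\{L,2(L-a)\}$. Among all $(t,\beta,\eta)$ for which Algorithm 2.3 converges from every starting pair, the least asymptotic factor is*
$$\rho_a=\frac{\sqrt{L_a-\mu}-\sqrt\mu}{\sqrt{L_a-\mu}+\sqrt\mu}.$$
*It is attained at $\eta=0$, $\beta=\rho_a^2$ and $t=2(1+\beta)/L_a$.*

*Proof.* By (4.19), every zero component of $x^*$ has a positive component of $\nabla q_a(x^*)$. If $x^k\to x^*$, then (3.10) shows that $x^k$ eventually has the same support as $x^*$. The error $\epsilon^k=z^k_S-z^*_S$ then satisfies
$$\epsilon^{k+1}=\big(\omega I-(t+\eta)B_{SS}\big)\epsilon^k-\big(\beta I-\eta B_{SS}\big)\epsilon^{k-1}. \tag{4.20}$$
Conversely, every solution of (4.20) that stays small enough comes from a sequence generated by the algorithm. For an eigenvalue $\nu$ of $B_{SS}$, the characteristic polynomial is
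$$\chi_\nu(\zeta)=\zeta^2-\big(\omega-(t+\eta)\nu\big)\zeta+\beta-\eta\nu .$$

*Lower bound.* Suppose that the algorithm converges from every starting pair, and put $t'=t+2\eta\ge t$. Theorem 3.5 gives $t'L\le2\omega$ and $t'(L-a)\le t'L-at\le\omega$. Hence $t'L_a\le2\omega$, and
$$\chi_\mu(1)=t\mu>0,\qquad\chi_\mu(-1)=2\omega-t'\mu\ge t'(L_a-\mu)>0,\qquad\chi_\mu(0)<1 .$$
So the roots $\zeta_1,\zeta_2$ of $\chi_\mu$ lie in the open unit disc. Let $\sigma$ be the larger of their moduli. Small solutions of (4.20) show that $\rho(t,\beta,\eta)\ge\sigma$. Furthermore,
$$\Big(\frac{1-\sigma}{1+\sigma}\Big)^2\le\frac{|1-\zeta_1|\,|1-\zeta_2|}{|1+\zeta_1|\,|1+\zeta_2|}=\frac{\chi_\mu(1)}{\chi_\mu(-1)}\le\frac\mu{L_a-\mu},$$
which gives $\sigma\ge\rho_a$.

*Attainment.* Since $L_a-\mu\ge M\ge\mu$, we have $0\le\rho_a<1$. The stated parameters satisfy (C1). They satisfy (C2) because $z^*$ is the only solution and $M<L$. By Theorem 3.5, every sequence converges to $x^*$.

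A direct computation gives $t\mu=(1-\rho_a)^2$ and $t(L_a-\mu)=(1+\rho_a)^2$. Every eigenvalue $\nu$ of $B_{SS}$ lies in $[\mu,L_a-\mu]$, so $|\omega-t\nu|\le2\rho_a$. As $\chi_\nu(0)=\rho_a^2$, both roots of $\chi_\nu$ have modulus $\rho_a$. □

The optimal parameters are those of Polyak [17] for the interval $[\mu,L_a-\mu]$, and local analysis after identification of the support is standard [13]. Theorem 3.5 adds two facts: these parameters converge globally without a line search, restart or safeguard, and no faster parameters of Algorithm 2.3 do.

As $\mu/L\to0$, the gap $1-\rho_a$ is asymptotic to $\sqrt{2\mu/L}$ for $a=0$, and to $2\sqrt{\mu/L}$ for $a\ge L/2$. A wrong estimate of $\mu$ affects only the speed, since under (4.19) every $\beta\in[0,1)$ converges with $\eta=0$ and $t=2(1+\beta)/L_a$.

## Conclusion

The complementarity penalty in [10] does not change the stationary points, and for underdetermined problems it makes the optimality equation nonmonotone. Its benefit is that it suppresses oscillations through zero. For three-term gradient projection with constant coefficients, and matrices satisfying (C3), we have measured this benefit exactly. For the heavy-ball step range, and for the best asymptotic rate under (4.19), "sufficiently large" means $a\ge\|T\|^2/2$.

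The analysis relies on the quadratic data term, and the rate in Theorem 4.1 is asymptotic. We make no claim about the adaptive coefficients and the hyperplane step of [10] when they are applied to $F_a$ with $a>0$.
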